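# Untruncated Quasi-Likelihood Samplers Revert to the Prior: A Sharp √(N log N) Threshold in Gaussian-Design Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linero (2024) infers the dispersion of a quasi-likelihood inside a Gibbs sampler with incompatible conditionals. He proves a Bernstein–von Mises theorem for its stationary distribution when the dimension is fixed and the parameters are truncated to a compact set. We determine how far these two restrictions can be dropped together in quasi-binomial logistic regression, with $N$ observations, $P=o(N)$ standard Gaussian covariates, a signal of fixed strength, and a normal prior of fixed variance. There is an explicit critical dimension $P_\star\asymp\sqrt{N\log N}$. If $\limsup P/P_\star<1$, the stationary distribution merges in total variation with the quasi-posterior that knows the true dispersion. If $\liminf P/P_\star>1$, it merges with the *prior*, although the model is correctly specified. The critical dimension of the Bayesian bootstrap update is exactly half that of the pseudo-likelihood update. For the latter update and $P\gg\sqrt N\log N$, we also find, up to a factor $\log N$, the weakest truncation of the dispersion that restores consistency.

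## 1 Introduction

We study Bayesian regression when only a mean function and a mean-variance relation are specified. The quasi-likelihood of Wedderburn (1974) then gives a quasi-posterior for the coefficients $\beta$ at each value of the dispersion $\phi$, but it gives no way to learn $\phi$. Linero (2024) alternates quasi-posterior draws of $\beta$ with draws of $\phi$ built from Pearson residuals, using either a pseudo-likelihood posterior (PLP) or a Bayesian bootstrap (BBQ). The two steps are not the conditionals of a joint distribution, so inference is defined by the stationary distribution of the chain.

For PLP, Linero proves that this distribution is asymptotically normal and calibrated. His theorem fixes the dimension, and his Condition A confines $\beta$ to a ball and $\phi$ to an interval. He describes the truncation as a convenience of the proof, and expects the theorem to hold for BBQ as well. The method is intended for large models and is formulated without truncation, so we ask how large the model can be once truncation is removed.

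We answer this for quasi-binomial logistic regression with Gaussian covariates, fixed signal strength, a normal prior and $P=o(N)$. The prior variance may be fixed, or may vary polynomially with $N$ within the range given in Section 3. Our results are as follows.

1. Below an explicit dimension $P_\star\asymp\sqrt{N\log N}$, truncation is unnecessary. For both updates, the stationary distribution merges with the known-dispersion quasi-posterior.
2. Above $P_\star$, the stationary distribution still exists, but it merges with the prior. The first result therefore cannot be improved by any constant factor in the dimension. The threshold for BBQ is half the threshold for PLP.
3. When $P\asymp\sqrt{N\log N}$ the chain has two metastable sets, and we find the exact exponential order of the passage times between them.
4. When $P\gg\sqrt N\log N$, PLP with $\phi$ truncated to $[a,b_N]$ is consistent if $b_N\ll N/P$ and inconsistent if $b_N\gg (N/P)\log N$.

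### 1.1 Notation and Literature Review

The data are $(X_i,Y_i)\in\mathbb R^P\times[0,1]$ for $i=1,\dots,N$, with design matrix $\boldsymbol X$. We write $\mu(r)=(1+e^{-r})^{-1}$, so that the quasi-binomial variance function is $\mu'=\mu(1-\mu)$. Total variation distance is denoted by $\operatorname{TV}$.

For known dispersion and fixed dimension, Agnoletto, Rigon and Dunson (2023) prove a Bernstein–von Mises theorem, building on Miller (2021). They estimate $\phi$ once, before sampling, as do Hadj-Amar and Jewson (2026). There is then no feedback from the draws of $\beta$ to $\phi$, and that feedback is the source of our threshold. For the ordinary logistic posterior with Gaussian design, Katsevich (2023) proves asymptotic normality when $P^2=o(N)$. The failure we find is stronger than a loss of normality, and it occurs where the known-dispersion quasi-posterior is consistent.

Incompatible Gibbs samplers also arise in iterative imputation. Liu, Gelman, Hill and Su (2010) note that such chains need not be recurrent. They deduce closeness of stationary distributions from closeness of kernels, given convergence rates that are uniform in the sample size. Our chains have no such uniform rates. We instead compare the probabilities of rare passages between two sets, a standard idea in metastability (Bovier and den Hollander, 2015). The work lies in computing these probabilities for a chain whose stationary density is unknown.

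### 1.2 Outline

Section 2 defines the samplers and Section 3 states the results. Section 4 works through an example, and Section 5 discusses limitations. Assumptions and proofs are in the appendices.

## 2 Inference for the Dispersion Parameter

Let $\Pi=\operatorname{Normal}(0,\tau^2I_P)$ be the prior, with density $\pi$. The quasi-posterior at dispersion $\phi$ is
$$
\Pi_\phi(d\beta)\propto e^{-\ell(\beta)/\phi}\,\Pi(d\beta),\qquad 
\ell(\beta)=\sum_i\{\log(1+e^{X_i^\top\beta})-Y_iX_i^\top\beta\}.
$$
The squared Pearson residuals and their average are
$$
Z_i^2(\beta)=\frac{\{Y_i-\mu(X_i^\top\beta)\}^2}{\mu'(X_i^\top\beta)},\qquad \widehat\phi(\beta)=\frac1N\sum_iZ_i^2(\beta).
$$
From the state $\phi$, the ideal two-step sampler draws $\beta\sim\Pi_\phi$ and then draws the next state $\phi'$ in one of two ways.

**Pseudo-Likelihood Posterior (PLP).** Draw $1/\phi'$ from the gamma distribution with shape $N/2$ and rate $N\widehat\phi(\beta)/2$.

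**Bayesian Bootstrap Quasi-Likelihood (BBQ).** Draw $p\sim\operatorname{Dirichlet}(1,\dots,1)$ and set $\phi'=\sum_ip_iZ_i^2(\beta)$.

Let $K$ be the resulting Markov kernel on $(0,\infty)$. When $K$ has a unique stationary distribution $m$, the stationary distribution of $\beta$ is
$$
\widetilde\Pi=\int\Pi_\phi\,m(d\phi).
$$

## 3 Theoretical Properties

We assume Conditions Q and N of Appendix A. They say that the covariates are standard Gaussian, that the mean and variance are correctly specified with parameters $(\beta_0,\phi_0)$, that $\gamma=\|\beta_0\|$ and $\phi_0$ are fixed, that $P=o(N)$, and that $\tau=N^{\nu+o(1)}$ for some $\nu>-1/4$. A fixed prior variance corresponds to $\nu=0$.

Let $h=\mathbb E\,\mu'(\gamma W)$ for a standard normal $W$, and define
$$
P_\star=\alpha\sqrt{\frac{2h\,N\log N}{(1+4\nu)\,\phi_0}},\qquad 
\alpha=\begin{cases}1&\text{for PLP},\\ 1/2&\text{for BBQ}.\end{cases}
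$$

**Theorem 1.** *Assume Conditions Q and N, and use either update. With probability tending to one, $K$ is uniformly ergodic and has a unique stationary distribution. The following limits hold in probability.*

*(i) If $\limsup P/P_\star<1$, then*
$$\operatorname{TV}(\widetilde\Pi,\Pi_{\phi_0})\to0\qquad\text{and}\qquad m(|\phi-\phi_0|\le4N^{-1/3})\to1 .$$

*(ii) If $\liminf P/P_\star>1$, then*
$$\operatorname{TV}(\widetilde\Pi,\Pi)\to0\qquad\text{and}\qquad m(\phi\ge N^{2+\nu})\to1 .$$

Part (i) includes fixed $P$. It transfers any total variation approximation of $\Pi_{\phi_0}$ to both untruncated samplers. When $\beta_0=0$, a normal approximation holds all the way to the threshold, so $P_\star$ is the exact boundary of the Bernstein–von Mises theorem.

**Corollary 1.** *Assume Conditions Q and N with $\beta_0=0$, and let $\widehat\beta$ minimize $\ell$. For either update,*
$$\operatorname{TV}\big[\widetilde\Pi,\operatorname{Normal}\{\widehat\beta,4\phi_0(\boldsymbol X^\top\boldsymbol X)^{-1}\}\big]$$
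*tends in probability to $0$ if $\limsup P/P_\star<1$, and to $1$ if $\liminf P/P_\star>1$.*

The threshold comes from competition between a good set and a trap,
$$
\mathcal G=\{\phi:|\phi-\phi_0|\le1/\log N\},\qquad \mathcal T=[N^{2+\nu},\infty).
$$
Their depths are
$$
\Delta_{\mathcal G}(P)=\frac{\alpha^2hN\log^2N}{2\phi_0P},\qquad \Delta_{\mathcal T}(P)=\Big(\nu+\frac14\Big)P\log N,
$$
so that $\Delta_{\mathcal G}(P)/\Delta_{\mathcal T}(P)=(P_\star/P)^2$.

**Theorem 2.** *Assume Conditions Q and N and $P\asymp\sqrt{N\log N}$. Let $\sigma_{\mathcal A}$ be the hitting time of $\mathcal A$. For either update, $\log\sigma_{\mathcal T}/\Delta_{\mathcal G}(P)\to1$ from any start in $\mathcal G$, and $\log\sigma_{\mathcal G}/\Delta_{\mathcal T}(P)\to1$ from any start in $\mathcal T$. Both limits are in probability over the data and the chain.*

The last result measures how much of the truncation must be kept in higher dimensions.

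**Theorem 3.** *Assume Conditions Q and N and $P/(\sqrt N\log N)\to\infty$. Condition the PLP draw on $\phi'\in[a,b_N]$, where $a\in(0,\phi_0)$ is fixed and $b_N>\phi_0$. The chain has a unique stationary distribution, and the following limits hold in probability.*

*(i) If $b_NP/N\to0$, then $\widetilde\Pi(\|\beta-\beta_0\|>\epsilon)\to0$ for every $\epsilon>0$.*

*(ii) If $b_NP/(N\log N)\to\infty$, then $\widetilde\Pi(\|\beta\|\le\log N)\to0$.*

*Remark 1.* The following informal calculation explains the two depths. The loss $\ell$ grows linearly in the linear predictor, whereas $Z_i^2$ grows exponentially. Under PLP, one residual dominates $\widehat\phi$ once its linear predictor passes $\log N$. This requires moving $\beta$ only a distance $\log N/\sqrt P$ in the direction of $X_i$, which costs $\Delta_{\mathcal G}$ in log probability. In the trap, $\beta$ is essentially drawn from the prior. Leaving requires $\|\beta\|=O(\log N)$, which costs $\Delta_{\mathcal T}$.

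*Remark 2.* BBQ gives a specified observation weight $N^{-1/2}$ with probability about $e^{-\sqrt N}$. This cost is negligible beside $\Delta_{\mathcal G}\asymp\sqrt N\log^{3/2}N$. The linear predictor then needs to reach only $\frac12\log N$, which accounts for $\alpha=1/2$.

## 4 An Illustration

Let the $Y_i$ be fair coin flips independent of the covariates, and take the prior $\operatorname{Normal}(0,I_P)$. Then $h=1/4$ and $\phi_0=1$, so
$$
P_\star^{\rm PLP}=\sqrt{N\log N/2},\qquad P_\star^{\rm BBQ}=\sqrt{N\log N/8}.
$$
The dimension $P=\lfloor\frac12\sqrt{N\log N}\rfloor$ lies between these values. On the same data and with the same prior, the stationary distribution of PLP is asymptotically $\operatorname{Normal}\{\widehat\beta,4(\boldsymbol X^\top\boldsymbol X)^{-1}\}$, while that of BBQ is asymptotically $\operatorname{Normal}(0,I_P)$. Their limiting scales for each coefficient are $2/\sqrt N$ and $1$. If the number of covariates is doubled, both samplers return the prior.

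## 5 Discussion

In this model, truncation is not needed for a stationary distribution to exist, but above $P_\star$ the untruncated stationary distribution ignores the data. By Theorem 2, a run near the threshold that starts in $\mathcal G$ will not reveal this in polynomially many iterations. A run that starts in $\mathcal T$ will likewise not reach $\mathcal G$, even when $P<P_\star$. A high-dimensional justification of these samplers should therefore restrict $\phi$, rescale the prior, or describe finite runs from a good start.

Our results concern exact draws from $\Pi_\phi$, the logistic link and Gaussian covariates. They do not cover priors under which the linear predictor has bounded variance, so they make no claim about the default tree ensemble priors used by Linero. We also leave open the window $P/P_\star\to1$ and the logarithmic gap in Theorem 3.

## References

Agnoletto, D., Rigon, T., and Dunson, D. B. (2023). Bayesian inference for generalized linear models via quasi-posteriors. arXiv:2311.00820.

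Bovier, A. and den Hollander, F. (2015). *Metastability: A Potential-Theoretic Approach*. Springer.

Fradelizi, M., Madiman, M., and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In *High Dimensional Probability VII*. Birkhäuser.

Hadj-Amar, B. and Jewson, J. (2026). Bayesian variable selection with the quasi-posterior. arXiv:2601.12767.

Kasprzak, M. J., Giordano, R., and Broderick, T. (2022). How good is your Laplace approximation of the Bayesian posterior? arXiv:2209.14992.

Katsevich, A. (2023). Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899.

Linero, A. R. (2024). Bayesian nonparametric quasi likelihood. arXiv:2405.20601.

Liu, J., Gelman, A., Hill, J., and Su, Y.-S. (2010). On the stationary distribution of iterative imputations. arXiv:1012.2902.

Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *Journal of Machine Learning Research*, 22.

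Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wedderburn, R. W. M. (1974). Quasi-likelihood functions, generalized linear models, and the Gauss–Newton method. *Biometrika*, 61:439–447.

## Appendix A: Assumptions

**Condition Q.** For each $N$, the pairs $(X_i,Y_i)$ are iid, with $X_i\sim\operatorname{Normal}(0,I_P)$, $Y_i\in[0,1]$, and
$$
\mathbb E(Y_i\mid X_i)=\mu(X_i^\top\beta_0),\qquad \operatorname{Var}(Y_i\mid X_i)=\phi_0\,\mu'(X_i^\top\beta_0).
$$
The numbers $\gamma=\|\beta_0\|\ge0$ and $\phi_0\in(0,1]$ do not depend on $N$, and $1\le P=o(N)$.

This covers binary, beta and overdispersed binomial outcomes. We use unit weights, since a common binomial weight only rescales $\phi$.

**Condition N.** The prior is $\operatorname{Normal}(0,\tau^2I_P)$, where $\log\tau/\log N\to\nu\in(-1/4,\infty)$.

## Appendix B: Theoretical Results

Write $L=\log N$. The positive constants $c,C$ do not depend on $N$, $\phi$ or the data, and may change from line to line. Condition N gives $\tau^{-2}\le N^{1/2-c}$ for large $N$.

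We fix an auxiliary sequence $\bar P$ with $\max(P,c\sqrt{NL})\le\bar P=o(N)$. We call $\bar P$ *critical* if also $\bar P\le C\sqrt{NL}$. In that case $\Delta_{\mathcal G}(\bar P)$ and $\Delta_{\mathcal T}(\bar P)$ both have order $\sqrt NL^{3/2}$.

We identify $\beta$ with $\delta=\beta-\beta_0$, and put
$$
r_i=X_i^\top\beta_0,\qquad t_i=X_i^\top\delta,\qquad \Lambda(\delta)=\ell(\beta_0+\delta)-\ell(\beta_0),\qquad g=\nabla\ell(\beta_0).
$$
The matrix $H=\mathbb E\{\mu'(r_1)X_1X_1^\top\}$ has eigenvalue $h$ on $\beta_0^\perp$. If $\gamma>0$, its eigenvalue along $\beta_0$ is $\mathbb E\{W^2\mu'(\gamma W)\}$. This lies in $(0,h]$, because $\mu'(\gamma W)$ decreases in $|W|$. Let $\mathcal E(\rho)=\{\delta:\delta^\top H\delta\le\rho^2\}$, let $\mathcal B$ be the unit ball, and write $|\cdot|$ for volume. Stirling's formula gives
$$
\pi(0)|\mathcal B|=(\tau^2P)^{-P/2}e^{O(P)}. \tag{1}
$$

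As a function of $r=X_i^\top\beta$, the $i$th term of $\ell$ lies between $0$ and $\log2+|r|$, and
$$
Z_i^2=\{Y_ie^{-r/2}-(1-Y_i)e^{r/2}\}^2\ \ge\ (1-Y_i)^2e^r-\tfrac12 . \tag{2}
$$
This function and its first two derivatives in $r$ are bounded in absolute value by $e^{|r|}$. In particular, $w=\mathbb E\nabla\widehat\phi(\beta_0)$ satisfies $\|w\|\le C$.

### B.1 Preliminary Bounds

**Lemma 1.** *There is a constant $c_0\in(0,1/2)$ such that the following hold with probability tending to one.*

*(a) For all $i$, we have $|r_i|\le C\sqrt L$, $\big|\|X_i\|^2-P\big|\le C\sqrt{\bar PL}$, and $X_i^\top H^{-1}X_i\le\bar P/h+C\sqrt{\bar PL}$.*

*(b) For $q\in\{2,3,4,5\}$ and all $\delta$, we have $\sum_i|t_i|^q\le C(N+\bar P^{q/2})\|\delta\|^q$.*

*(c) $\|g\|\le C\sqrt{N\bar P}$ and $\|\nabla^2\ell(\beta_0)-NH\|\le C\sqrt{N\bar P}$.*

*(d) $\sum_ie^{2|r_i|}\le CN$, $\ |\widehat\phi(\beta_0)-\phi_0|\le L/\sqrt N$, $\ \|\nabla\widehat\phi(\beta_0)-w\|\le L\sqrt{\bar P/N}$, and $|w^\top H^{-1}g|\le L\sqrt N$.*

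*(e) Let $J=\{i:Y_i\le1-c_0,\ |r_i|\le1/c_0\}$. For every unit vector $u$, at least $c_0N$ indices in $J$ have $X_i^\top u\ge1$. For every $\beta$, at least $c_0N$ indices have $Z_i^2(\beta)\ge c_0$.*

*(f) The set $\mathcal C=\{\delta\in\mathcal B:N^{-1}\sum_ie^{|r_i|+|t_i|}\le L^{1/4}\}$ has volume at least $|\mathcal B|/2$.*

*Proof.* Part (a) follows from normal and chi-squared tail bounds and the description of $H$ above.

For (b), Chevet's inequality gives $\mathbb E\sup_{\|u\|=1}\|\boldsymbol Xu\|_q\le C(\sqrt P+N^{1/q})$ (Vershynin, 2018, Section 8.7). The supremum is a 1-Lipschitz function of $\boldsymbol X$, so Gaussian concentration applies.

For (c), fix a unit vector $u$. The summands of $g^\top u$ are centered and sub-Gaussian, and those of $u^\top\{\nabla^2\ell(\beta_0)-NH\}u$ are centered and sub-exponential, with bounded norms. Apply Bernstein's inequality and a union bound over a $1/4$-net of the sphere of size $9^P$.

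Part (d) follows from Chebyshev's inequality, using $\mathbb E(e^{2|r_1|}\|X_1\|^2)\le CP$. For (f), each $\delta\in\mathcal B$ lies outside $\mathcal C$ with probability at most $CL^{-1/4}$. Fubini's theorem and Markov's inequality give the claim.

For (e), choose $R$ with $\Pr(|r_1|>R)\le\Pr(W\ge1)/2$, and let $c_1=\mu(-R)/2$. When $|r_1|\le R$ we have $\mathbb E(1-Y_1\mid X_1)\ge2c_1$, and hence $\Pr(1-Y_1\ge c_1\mid X_1)\ge c_1$. Thus, for every unit $u$,
$$\Pr(X_1^\top u\ge1,\ |r_1|\le R,\ Y_1\le1-c_1)\ge c_1\Pr(W\ge1)/2 .$$
Next, $Z_1^2(\beta)\ge4\{Y_1-\mu(X_1^\top\beta)\}^2$. The squared difference is at most $1$ and has mean at least $\phi_0h$. It is therefore at least $\phi_0h/2$ with probability at least $\phi_0h/2$.

The first family of events consists of half-spaces intersected with a fixed set. Each event of the second family is a union of two sets $\{\pm x^\top\beta\ge f_\pm(y)\}$, with fixed extended-real functions $f_\pm$. Both families have VC dimension $O(P)$. Their empirical frequencies are therefore uniformly within $O_p(\sqrt{P/N})$ of their probabilities (Vershynin, 2018, Section 8.3). ∎

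From now on we work on the event of Lemma 1, with $N$ large. All remaining probabilities are conditional on the data.

**Lemma 2.** *We have $0\preceq\nabla^2\ell\preceq CNI$ everywhere, and*
$$
\Lambda(\delta)\ge cN\min(\|\delta\|^2,\|\delta\|)-C\bar P. \tag{3}
$$
*If $\mathcal A=-\mathcal A\subset s\mathcal B$ and $s\le1$, then for every $\phi>0$,*
$$
\int_{\mathcal A}e^{-\Lambda(\delta)/\phi}\pi(\beta_0+\delta)\,d\delta\ge\pi(0)|\mathcal A|\exp(-CNs^2/\phi-\bar P). \tag{4}
$$
*If $\bar P$ is critical, then uniformly on any ball of radius $O(L/\sqrt{\bar P})$ about $\delta=0$,*
$$
\big|\Lambda(\delta)-g^\top\delta-\tfrac N2\delta^\top H\delta\big|\le N^{1/4+o(1)}. \tag{5}
$$

*Proof.* The Hessian bound follows from Lemma 1(b). We have
$$\Lambda(\delta)-g^\top\delta=\sum_i\int_0^{t_i}(t_i-x)\mu'(r_i+x)\,dx,$$
and every term is nonnegative. By Lemma 1(e), at least $c_0N$ terms have $t_i\ge\|\delta\|$ and $|r_i|\le1/c_0$. Each such term is at least $c\min(\|\delta\|^2,\|\delta\|)$. Also $|g^\top\delta|\le C\sqrt{N\bar P}\|\delta\|$. We absorb this by the arithmetic-geometric mean inequality when $\|\delta\|\le1$, and by $\bar P=o(N)$ otherwise. This proves (3).

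On $\mathcal B$ we have $\pi(\beta_0+\delta)\ge\pi(0)e^{-C/\tau^2}\ge\pi(0)e^{-\bar P}$. The term $g^\top\delta$ averages to zero over $\mathcal A$, so Jensen's inequality gives (4).

By Taylor's theorem and Lemma 1(b,c), the left side of (5) is at most $C\sqrt{N\bar P}\|\delta\|^2+CN\|\delta\|^3$, and $\|\delta\|\le N^{-1/4+o(1)}$. ∎

**Lemma 3.** *Suppose $\mathcal E(\rho)\subset\mathcal B$ and $\Lambda\ge A\ge cN\rho^2$ on the boundary of $\mathcal E(\rho)$. If $A/(b\bar P)\to\infty$, then uniformly in $\phi\le b$,*
$$\Pi_\phi\{\mathcal E(\rho)^c\}\le e^{-(1-o(1))A/\phi}.$$

*Proof.* By convexity and $\Lambda(0)=0$, we have $\Lambda\ge kA$ outside $\mathcal E(k\rho)$ for every integer $k\ge1$. Fix a small $\epsilon>0$, and bound the normalizing constant by (4) with $\mathcal A=\mathcal E(\epsilon\rho)$. The shell $\mathcal E\{(k+1)\rho\}\setminus\mathcal E(k\rho)$ then has probability at most
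$$
\{(k+1)/\epsilon\}^Pe^{\bar P}e^{-(k-C\epsilon^2)A/\phi}\le e^{-k(1-C\epsilon^2-o(1))A/\phi},
$$
uniformly in $k$. Sum over $k$ and let $\epsilon\downarrow0$. ∎

Suppose $\bar P$ is critical, $\rho=O(L/\sqrt{\bar P})$, $b\ge1$ and $N\rho^2/(b\bar P)\to\infty$. Then (5) and Lemma 1(c) allow $A=(1-o(1))N\rho^2/2$, so
$$
\Pi_\phi\{\mathcal E(\rho)^c\}\le\exp\{-(1-o(1))N\rho^2/(2\phi)\}\qquad\text{uniformly in }\phi\le b. \tag{6}
$$
In particular, $\mathcal E_0=\mathcal E(L^{3/4}/\sqrt{\bar P})$ satisfies
$$
\inf_{\phi\in\mathcal G}\Pi_\phi(\mathcal E_0)\to1,\qquad\text{and}\qquad \max_i(|r_i|+|t_i|)\le CL^{3/4}\ \text{ on }\mathcal E_0. \tag{7}
$$

**Lemma 4.** *Given $\beta$, both updates have the following properties.*

*(a) If at least $c_0N$ of the $Z_i^2$ are at least $z>0$, then $\Pr(\phi'\le xz)\le(Cx)^{cN}$ for all $x>0$.*

*(b) For every $i$, $\Pr\{\phi'\ge Z_i^2/(2N)\}\ge1/2$ and $\Pr\{\phi'\ge Z_i^2/(2N^\alpha)\}\ge e^{-\sqrt N}$.*

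*(c) $\mathbb E\phi'\le2\widehat\phi$. If $\widehat\phi\le2$ and $0<\eta\le1$, then*
$$\Pr(|\phi'-\widehat\phi|>\eta)\le3e^{-cN\eta^2/M},$$
*where $M=1$ for PLP and $M=\max(1,\max_iZ_i^2)$ for BBQ.*

*Proof.* For PLP, $\phi'=\widehat\phi/G$ with $G\sim\chi^2_N/N$. Part (a) follows from $\mathbb EG^{N/2}\le2^{N/2}$ and Markov's inequality. Part (b) follows from $\Pr(G\le2)\ge1/2$. Part (c) follows from $\mathbb EG^{-1}=N/(N-2)$ and chi-squared concentration.

For BBQ, a sum of $k=\lceil c_0N\rceil$ weights is at most $x\le1$ with probability $\Pr\{\operatorname{Bin}(N-1,x)\ge k\}\le2^Nx^k$. This gives (a). Part (b) follows from $\Pr(p_i\ge x)=(1-x)^{N-1}$. For (c), we have $\mathbb E\phi'=\widehat\phi$ and
$$\phi'-\widehat\phi=\frac{\sum_i(\xi_i-1)(Z_i^2-\widehat\phi)}{\sum_i\xi_i}$$
with iid standard exponential $\xi_i$. The coefficients $Z_i^2-\widehat\phi$ are bounded by $M$, and their squares sum to at most $2NM$. Apply Bernstein's inequality and $\Pr(\sum_i\xi_i<N/2)\le e^{-cN}$. ∎

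### B.2 Existence of the Stationary Distribution

By Lemmas 1(e) and 4(a), there is $c_2>0$ with $K(\phi,[c_2,\infty))\ge1/2$ for every $\phi$. Since $\ell\ge0$, we have $\Pi_\phi(d\beta)\ge e^{-\ell(\beta)/c_2}\Pi(d\beta)$ whenever $\phi\ge c_2$. Hence $K^2(\phi,\cdot)$ dominates a nonzero measure that does not depend on $\phi$. Doeblin's theorem gives uniform ergodicity and a unique stationary distribution. The same argument applies to the chain of Theorem 3, with $a$ in place of $c_2$.

### B.3 Passages Between the Two Sets

**Lemma 5 (Leaving $\mathcal G$).** *If $\bar P$ is critical, then*
$$
\sup_{\phi\le\sqrt L}K(\phi,\mathcal G^c)\to0\qquad\text{and}\qquad\sup_{\phi\in\mathcal G}K(\phi,\mathcal G^c)\le e^{-(1-o(1))\Delta_{\mathcal G}(\bar P)}.
$$

*Proof.* Fix $\epsilon\in(0,1/8)$, let $\rho=(\alpha-2\epsilon)L\sqrt{h/\bar P}$, and take $\delta\in\mathcal E(\rho)$. Lemma 1(a) gives $|r_i|+|t_i|\le(\alpha-\epsilon)L$, so every $Z_i^2$ is at most $N^{\alpha-\epsilon}$.

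By Lemma 1(b), the number of indices with $|t_i|>1$ is at most $\sum_i|t_i|^5\le CL^5$. These indices contribute at most $CL^5N^{-\epsilon}$ to $|\widehat\phi(\beta)-\widehat\phi(\beta_0)|$. The other indices contribute at most
$$eN^{-1}\sum_ie^{|r_i|}|t_i|\le C\|\delta\|,$$
by the Cauchy–Schwarz inequality and Lemma 1(b,d). Thus $|\widehat\phi(\beta)-\phi_0|\le1/(2L)$ throughout $\mathcal E(\rho)$.

Since $N\rho^2/\bar P\asymp L$, we may use (6) with $b=\sqrt L$. Together with Lemma 4(c), it gives, for $\phi\le\sqrt L$,
$$
K(\phi,\mathcal G^c)\le\exp\Big\{-(1-o(1))\frac{(\alpha-2\epsilon)^2hNL^2}{2\phi\bar P}\Big\}+3\exp(-cN^{1/2+\epsilon}/L^2).
$$
Both claims follow, because $N^{1/2+\epsilon}/L^2\gg\Delta_{\mathcal G}(\bar P)$ and $\epsilon$ is arbitrary. ∎

**Lemma 6 (Reaching $\mathcal G$).** *If $\bar P$ is critical, then from any state the chain visits $\mathcal G$ within two steps with probability at least $e^{-(1+o(1))\Delta_{\mathcal T}(\bar P)}$.*

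*Proof.* By Lemma 5 we may assume $\phi\ge1$. Let $s=\min\{1,(\phi\bar P/N)^{1/2}\}$. The set $s\mathcal C$ is symmetric and is contained in $\mathcal C$. By (4) and Lemma 1(f),
$$
\int_{s\mathcal C}e^{-\Lambda/\phi}\pi(\beta_0+\delta)\,d\delta\ge\pi(0)|\mathcal B|s^Pe^{-C\bar P}.
$$
Let $D$ be the same integral taken over $\mathbb R^P$. If $s=1$, then $D\le e^{C\bar P}$ by (3). If $s<1$, then $N/\phi=\bar P/s^2$, and $\min(x^2,x)/s^2\ge x/s-1$ for $x\ge0$. In this case (3) gives
$$
D\le\pi(0)e^{C\bar P}\int e^{-c\bar P\|\delta\|/s}d\delta=\pi(0)e^{C\bar P}|\mathcal B|\,P!\Big(\frac{s}{c\bar P}\Big)^P\le\pi(0)|\mathcal B|s^Pe^{C'\bar P}.
$$
In both cases, (1) and $\tau^2\bar P\ge1$ yield
$$
\Pi_\phi(\mathcal C)\ge e^{-C\bar P}(\tau^2\bar P)^{-\bar P/2}=e^{-(1+o(1))\Delta_{\mathcal T}(\bar P)}.
$$
On $\mathcal C$ we have $\widehat\phi\le L^{1/4}$. By Lemma 4(c) and Markov's inequality, $\phi'\le\sqrt L$ then holds with probability at least $1/2$. Lemma 5 handles the second step. ∎

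**Lemma 7 (Leaving $\mathcal T$).** *If $\bar P=P$, then*
$$
\sup_{\phi\in\mathcal T}\operatorname{TV}(\Pi_\phi,\Pi)\to0\qquad\text{and}\qquad\sup_{\phi\in\mathcal T}K(\phi,\mathcal T^c)\le e^{-(1-o(1))\Delta_{\mathcal T}(P)}.
$$

*Proof.* We have $\int\ell\,d\Pi\le N(1+\tau\max_i\|X_i\|)\le N^{3/2+\nu+o(1)}$. By $\ell\ge0$ and Jensen's inequality,
$$d\Pi_\phi/d\Pi\le\exp\Big(\phi^{-1}\int\ell\,d\Pi\Big)\le1+o(1)$$
uniformly in $\phi\in\mathcal T$. This proves the first claim.

Let $R=(3+\nu)L$. Since $\log(\tau^2P)\ge(2\nu+1/2-o(1))L$, equation (1) gives
$$
\Pi_\phi(\|\beta\|\le R)\le2\pi(0)|\mathcal B|R^P\le e^{-(1-o(1))\Delta_{\mathcal T}(P)}.
$$
If $\|\beta\|>R$, then by Lemma 1(e) and (2) at least $c_0N$ of the $Z_i^2$ exceed $cN^{3+\nu}$. Lemma 4(a) then gives $\Pr(\phi'\notin\mathcal T\mid\beta)\le(C/N)^{cN}$. This is negligible because $P=o(N)$. ∎

**Lemma 8 (Reaching $\mathcal T$).** *Let $\bar P=P$.*

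*(a) For every $\phi>0$, both $\Pi_\phi(\max_iZ_i^2\ge cN^{4+\nu})$ and $K(\phi,\mathcal T)$ are at least $\exp\{-C-CNL^2/(\phi P)\}$.*

*(b) If $\bar P$ is critical, then from any state the chain visits $\mathcal T$ within three steps with probability at least $e^{-(1+o(1))\Delta_{\mathcal G}(P)}$.*

*Proof.* (a) For every $\beta$, at least $c_0N$ indices in $J$ have $X_i^\top\beta\ge0$. Averaging over $\Pi_\phi$ gives an index $i\in J$ with $\Pi_\phi(X_i^\top\beta\ge0)\ge c_0$.

Let $v=(4+\nu)LX_i/\|X_i\|^2$, and let $\Pi'$ be the law of $\beta+v$ when $\beta\sim\Pi_\phi$. Put $U=\ell/\phi+\|\beta\|^2/(2\tau^2)$. Integration by parts gives $\int\nabla U\,d\Pi_\phi=0$. By the Hessian bound of Lemma 2,
$$
\operatorname{KL}(\Pi'\,\|\,\Pi_\phi)=\int\{U(\beta+v)-U(\beta)\}\,\Pi_\phi(d\beta)\le\Big(\frac{CN}\phi+\frac1{\tau^2}\Big)\|v\|^2\le\frac{CNL^2}{\phi P}+1.
$$
The set $\mathcal A=\{X_i^\top\beta\ge(4+\nu)L\}$ has $\Pi'(\mathcal A)\ge c_0$. Data processing gives
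$$\Pi'(\mathcal A)\log\{1/\Pi_\phi(\mathcal A)\}\le\operatorname{KL}(\Pi'\,\|\,\Pi_\phi)+\log2,$$
which is the required lower bound for $\Pi_\phi(\mathcal A)$. On $\mathcal A$, (2) gives $Z_i^2\ge cN^{4+\nu}$. By Lemma 4(b), $\phi'\in\mathcal T$ then holds with probability at least $1/2$.

(b) First let $\phi\in\mathcal G$. Fix $\epsilon>0$ and any $i\in J$, and now let $v=(\alpha+\epsilon)LX_i/\|X_i\|^2$. For $\delta\in\mathcal E_0$, (5) gives
$$
\Lambda(\delta+v)-\Lambda(\delta)\le g^\top v+N\delta^\top Hv+\tfrac N2h\|v\|^2+N^{1/4+o(1)}.
$$
Here $|g^\top v|\le C\sqrt NL$ and $N|\delta^\top Hv|\le CNL^{7/4}/P$. The log prior density changes by at most $C\tau^{-2}$. All three bounds are $o(NL^2/P)$. Translating $\mathcal E_0$ and using (7), we obtain
$$
\Pi_\phi(\mathcal E_0+v)\ge\exp\Big\{-(1+o(1))\frac{(\alpha+\epsilon)^2hNL^2}{2\phi_0P}\Big\}.
$$
On $\mathcal E_0+v$, (2) and (7) give $Z_i^2\ge N^{\alpha+\epsilon/2}$. By Lemma 4(b), $\phi'>\sqrt L$ then holds with probability at least $e^{-\sqrt N}$. Since $\sqrt N=o\{\Delta_{\mathcal G}(P)\}$ and $\epsilon$ is arbitrary,
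$$
\inf_{\phi\in\mathcal G}K\{\phi,(\sqrt L,\infty)\}\ge e^{-(1+o(1))\Delta_{\mathcal G}(P)}.
$$
From $(0,\sqrt L]$ the chain enters $\mathcal G$ with probability $1-o(1)$, by Lemma 5. From $(\sqrt L,\infty)$ it enters $\mathcal T$ with probability $e^{-o(\Delta_{\mathcal G}(P))}$, by part (a). Combining these three steps proves (b). ∎

**Lemma 9.** *Suppose a Markov chain with stationary distribution $m$ leaves $\mathcal A$ in one step with probability at most $x$, from every state of $\mathcal A$. Suppose also that it visits $\mathcal A$ within three steps with probability at least $y$, from every state. Then $m(\mathcal A^c)\le3x/y$.*

*Proof.* In stationarity, an entrance to $\mathcal A$ at a given step has the same probability as an exit, which is at most $x$. A path that starts outside $\mathcal A$ and visits it within three steps makes an entrance at one of those steps. Hence $m(\mathcal A^c)\,y\le3x$. ∎

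### B.4 The Threshold

*Proof of Theorem 1(ii).* Take $\bar P=P$. By passing to subsequences, we may assume $P/P_\star\to\theta\in(1,\infty]$. If $\theta<\infty$, Lemmas 7, 8(b) and 9 give
$$
m(\mathcal T^c)\le3\exp\{-(1-\theta^{-2}-o(1))\Delta_{\mathcal T}(P)\}\to0.
$$
If $\theta=\infty$, recall from Section B.2 that one step reaches $[c_2,\infty)$ with probability at least $1/2$. By Lemma 8(a), a second step reaches $\mathcal T$ with probability at least $\exp(-C-CNL^2/P)=e^{-o(PL)}$. Lemmas 7 and 9 again give $m(\mathcal T^c)\to0$. The first claim of Lemma 7 completes the proof. ∎

*Proof of Theorem 1(i).* Choose $\theta\in(0,1)$ such that eventually $P\le\bar P:=\theta P_\star$. Then $\Delta_{\mathcal G}(\bar P)=\theta^{-2}\Delta_{\mathcal T}(\bar P)$, so Lemmas 5, 6 and 9 give $m(\mathcal G)\to1$. Convergence in total variation needs a sharper localization of $\phi$, which we establish next.

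**Localizing the dispersion.** Let $\phi\in\mathcal G$. On $\mathcal E_0$ we have $\|\delta\|\le N^{-1/4+o(1)}$, and the log prior density oscillates by at most $N^{1/4}$. Put $\widehat\delta=-H^{-1}g/N$ and $\Phi=\operatorname{Normal}(\widehat\delta,\phi H^{-1}/N)$. Under $\Phi$,
$$\mathbb E\|\delta\|^2\le C\bar P/N=o(L^{3/2}/\bar P),$$
so $\Phi(\mathcal E_0)\to1$. By (5), the density of $\Pi_\phi(\cdot\mid\mathcal E_0)$ is at most $\exp(N^{1/4+o(1)})$ times that of $\Phi$. Also
$$\Phi\{|w^\top(\delta-\widehat\delta)|>N^{-1/3}\}\le2e^{-cN^{1/3}},$$
and $|w^\top\widehat\delta|\le L/\sqrt N$ by Lemma 1(d). Hence, with $\Pi_\phi$-probability tending to one, $\delta\in\mathcal E_0$ and $|w^\top\delta|\le2N^{-1/3}$.

For such $\delta$, Taylor's theorem, (7) and Lemma 1(b,d) give
$$
|\widehat\phi(\beta)-\phi_0|\le\frac L{\sqrt N}+|w^\top\delta|+\|\nabla\widehat\phi(\beta_0)-w\|\|\delta\|+\frac{e^{CL^{3/4}}}N\sum_it_i^2\le3N^{-1/3}.
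$$
Lemma 4(c), with $M=N^{o(1)}$, now shows that $|\phi'-\phi_0|\le4N^{-1/3}$ with probability tending to one, uniformly in $\phi\in\mathcal G$. By stationarity, $m(|\phi-\phi_0|\le4N^{-1/3})\to1$.

**Comparing the quasi-posteriors.** Let $q_\lambda$ be the density of $\Pi_{1/\lambda}(\cdot\mid\mathcal E_0)$, which is log-concave. We use the varentropy inequality of Nguyen and of Wang: if $\xi$ has a log-concave density $q$ on $\mathbb R^P$, then $\operatorname{Var}\log q(\xi)\le P$ (see Fradelizi, Madiman and Wang, 2016). Subtracting the log prior shows that the standard deviation of $\lambda\Lambda$ under $q_\lambda$ is at most $\sqrt P+N^{1/4}$.

Since $\partial_\lambda q_\lambda=-(\Lambda-\int\Lambda q_\lambda)q_\lambda$, it follows that
$$
\int|\partial_\lambda q_\lambda|\le(\sqrt P+N^{1/4})/\lambda .
$$
Integrate in $\lambda$ and use (7). Uniformly in $|\phi-\phi_0|\le4N^{-1/3}$, this gives
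$$
\operatorname{TV}(\Pi_\phi,\Pi_{\phi_0})\le o(1)+C(\sqrt P+N^{1/4})N^{-1/3}\to0 .
$$
Averaging over $m$ completes the proof. ∎

*Proof of Corollary 1.* By (3) and strict convexity, $\widehat\beta$ exists, is unique, and satisfies $\|\widehat\beta\|^2\le C\bar P/N$. Let $\Psi$ be the normal law in the statement. By Lemma 1(c), the eigenvalues of its precision matrix have order $N$.

Above the threshold, $\Psi(\mathcal B)\to1$, while $\Pi(\mathcal B)\to0$ by (1). Theorem 1(ii) gives the claim.

Below the threshold, take $\bar P$ critical. Then $\widehat\beta\in\mathcal E_0$ and $\Psi(\mathcal E_0)\to1$. Write $\nabla\Lambda(\delta)=g+\boldsymbol X^\top\boldsymbol X\delta/4+R(\delta)$. Since $|\mu(t)-1/2-t/4|\le|t|^3$, Hölder's inequality and Lemma 1(b) give
$$\|R(\delta)\|\le C(N+\bar P^2)\|\delta\|^3\le N^{1/4+o(1)}\qquad\text{on }\mathcal E_0 .$$
Because $\nabla\Lambda(\widehat\beta)=0$, the gradient of $\log(d\Psi/d\Pi_{\phi_0})$ equals $\{R(\delta)-R(\widehat\beta)\}/\phi_0+\delta/\tau^2$. It obeys the same bound.

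For densities proportional to $e^{-U_1}$ and $e^{-U_2}$ on a convex set, with $\nabla^2U_1\succeq\kappa I$, the log-Sobolev and Pinsker inequalities give
$$\operatorname{TV}^2\le\sup\|\nabla(U_1-U_2)\|^2/(4\kappa)$$
(Kasprzak, Giordano and Broderick, 2022; Katsevich, 2023, Lemma 2.11). Apply this on $\mathcal E_0$ with $\kappa=cN$. With (7), it gives $\operatorname{TV}(\Psi,\Pi_{\phi_0})\to0$, and Theorem 1(i) finishes the proof. ∎

### B.5 Passage Times and Truncation

*Proof of Theorem 2.* Take $\bar P=P$, fix $\epsilon\in(0,1)$, and start in $\mathcal G$. By Lemma 5 and a union bound, the probability of leaving $\mathcal G$ within $e^{(1-\epsilon)\Delta_{\mathcal G}(P)}$ steps tends to zero. By Lemma 8(b), applied to consecutive blocks of three steps, the probability of avoiding $\mathcal T$ for $e^{(1+\epsilon)\Delta_{\mathcal G}(P)}$ steps also tends to zero. The claim for a start in $\mathcal T$ follows in the same way from Lemmas 7 and 6. ∎

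*Proof of Theorem 3.* Take $\bar P=P$. For (i), fix $\rho>0$ with $\mathcal E(\rho)\subset\min(\epsilon,1)\mathcal B$. By (3), Lemma 3 applies with $A=cN\rho^2$ and $b=b_N$. Thus $\Pi_\phi(\|\delta\|>\epsilon)\to0$ uniformly over the support of $m$.

For (ii), put $b=\min(b_N,N)$ and $\mathcal A=[b/2,b_N]$. Then $NL/b=o(P)$. Suppose first that $\widehat\phi(\beta)\ge2N$. On the part of its support above $1/b$, the log density of $1/\phi'$ has derivative at most $Nb/2-N\widehat\phi/2\le-Nb/2$. Shifting its argument by $1/b$ therefore gives
$$
\Pr(\phi'\notin\mathcal A\mid\beta)\le e^{-N/2}\qquad\text{whenever }\widehat\phi(\beta)\ge2N. \tag{8}
$$
By Lemma 1(e) and (2), the condition in (8) holds whenever $\|\beta\|>2L$.

By Lemma 1(b), $0\le\ell\le CNL$ on $\{\|\beta\|\le4L\}$. Comparing the balls of radii $2L$ and $4L$ gives, for $\phi\in\mathcal A$,
$$
\Pi_\phi(\|\beta\|\le2L)\le2^{-P}\exp(8L^2/\tau^2+CNL/b)\le e^{-P/2}. \tag{9}
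$$
The chain therefore leaves $\mathcal A$ with probability at most $2e^{-P/2}$ per step.

Every state satisfies $\phi\ge a$. By the first bound of Lemma 8(a) and by (8), the chain enters $\mathcal A$ in one step with probability at least $\exp(-C-CNL^2/P)=e^{-o(P)}$. Lemma 9 gives $m(\mathcal A)\to1$, and (9) completes the proof. ∎
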